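# When Post-Norm Decoders Collapse: A Similarity Front and Its Logarithmic Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal attention raises token similarity in a randomly initialized Post-Norm Transformer. Wang et al. (2026) compute the increase in one layer by assigning the same correlation to every pair of tokens. We ask how many layers collapse takes on a context of length $n$ when this closure is removed. At infinite width, we show that collapse travels along the sequence as a front. For the prefix-averaging attention stack with RMSNorm and orthogonal inputs, similarity passes from near zero to near one within a bounded number of layers, at depth $v^{-1}\log n+c\log\log n$. Both constants are explicit, and they undergo a phase transition when the amount of attention is about $0.98$. For weak attention, the closure overestimates the depth by a factor approaching $27/8$. We determine the depth up to an additive constant for every equally and nonnegatively correlated input. The discrepancy persists with softmax attention and SwiGLU. At the standard initialization, similarity is of order one by depth $4\log n$, although the iterated closure still tends to zero at depth $9\log n$.

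## 1 Introduction

Deep Transformers can undergo **rank collapse**, in which all positions of a sequence receive nearly the same representation (Dong et al., 2021; Noci et al., 2022). Yu & Zhang (2026) quantify this in Post-Norm encoders through token similarity. Wang et al. (2026) extend the analysis to decoders. They replace attention by prefix averaging and replace the token Gram matrix by one with equal off-diagonal entries. This *equal-correlation closure* gives a scalar update for similarity.

A causal layer does not preserve equal correlations. Short prefixes become similar first, and RMSNorm then rescales different positions by different amounts. It is therefore unclear whether the error of the closure accumulates with depth, and how the depth of collapse depends on context length.

We show that the error changes the leading term. The collapsed prefix grows geometrically with depth, and it can reach the end of the context long before uniform growth of correlations would produce collapse. Our contributions are as follows.

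1. **Collapse Depth up to a Constant.** For prefix averaging with RMSNorm, we locate collapse within a bounded number of layers. The result identifies a phase transition and a $\log\log n$ delay. It also determines the inputs for which the closure has the correct time scale.

2. **Faster Onset in the Full Block.** With random softmax attention and SwiGLU, we bound the onset of similarity from both sides. These bounds use neither prefix averaging nor a ratio-of-expectations approximation.

Section 2 defines the model, and Section 3 states the results. Related work and proofs are in the appendix.

## 2 Preliminaries

Logarithms are natural, $\mathbf 1$ is the all-one vector, and inequalities between vectors or matrices are entrywise. The prefix-averaging matrix is $\mathbf C_{ij}=1/i$ for $j\le i$, and zero otherwise.

**Post-Norm Block.** We use the single-head block of Wang et al. (2026). It maps $\mathbf X^l\in\mathbb R^{n\times d}$ to

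$$\mathbf X'=\mathrm{RMS}(\mathbf X^l+\mathbf P\mathbf X^l\mathbf W),\qquad \mathbf X^{l+1}=\mathrm{RMS}\big(\mathbf X'+(\mathrm{SiLU}(\mathbf X'\mathbf W_1)\odot\mathbf X'\mathbf W_3)\mathbf W_2\big).$$

Here RMS rescales each row to squared norm $d$, and $\mathbf P$ is the causal softmax of $(\mathbf X^l\mathbf W_Q)(\mathbf X^l\mathbf W_K)^\top/\sqrt d$. All weights are independent centered Gaussians. The amount of attention, the score variance and the feed-forward strength are

$$s=d\sigma_W^2>0,\qquad \beta^2=d^2\sigma_Q^2\sigma_K^2,\qquad \xi=d\,d_{\rm ff}\,\sigma_2^2\sigma_3^2 .$$

The *standard initialization* of that paper has $s=\beta^2=\xi=1/9$ and $d\sigma_1^2=1/3$.

Let $m(x)=\mathbb E[\mathrm{SiLU}(u)\mathrm{SiLU}(u')]$ for centered Gaussians of variance $d\sigma_1^2$ and correlation $x$. Set

$$\lambda=\frac1{1+\xi m(1)},\qquad \phi(x)=\lambda x\,(1+\xi m(x)).$$

By the Hermite expansion, $m$ is a power series with nonnegative coefficients. Hence $\lambda x\le\phi(x)\le x$ on $[0,1]$.

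**Infinite Width.** Let $d,d_{\rm ff}\to\infty$ with these parameters fixed. The matrices $\mathbf X^l\mathbf X^{l\top}/d$ converge in law to the Markov chain

$$\mathbf K^l=\mathbf G^l+s\,\mathbf P^l\mathbf G^l\mathbf P^{l\top},\qquad G^{l+1}_{ij}=\phi\Big(K^l_{ij}\big/\sqrt{K^l_{ii}K^l_{jj}}\Big).\tag{1}$$

Given the history $\mathcal F_l$ up to $\mathbf G^l$, the matrix $\mathbf P^l$ is the causal softmax of centered Gaussian scores with $\mathrm{Cov}(\Omega_{ia},\Omega_{jb})=\beta^2G^l_{ij}G^l_{ab}$. This standard limit follows by conditioning on each sublayer input, then applying the central limit theorem to the scores and the law of large numbers to the Gram matrix (see Sakai et al., 2025; Zhu & Li, 2026).

We study (1) with $\mathbf G^0$ a correlation matrix having nonnegative entries. The recursion preserves this property.

**Definition 2.1.** The **prefix similarity** is $t_i^l=i^{-2}\sum_{a,b\le i}G^l_{ab}$.

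This is the token similarity of the first $i$ rows. By causality, it does not depend on later tokens.

## 3 Theoretical Results

We first solve the attention stack, where the recursion is deterministic. We then restore the softmax scores and the feed-forward branch.

### 3.1 Collapse Depth of the Attention Stack

Take $\beta=\xi=0$, so that $\mathbf P^l=\mathbf C$ and $\phi$ is the identity. Define

$$\Lambda_s(\vartheta)=1+\frac{s}{(1-\vartheta)^2},\qquad v=\min_{0<\vartheta\le1/2}\frac{\log\Lambda_s(\vartheta)}{2\vartheta}.$$

Let $\theta$ be the minimizer and put $q=1-1/\Lambda_s(\theta)$. Let $s_c\approx0.980$ be the positive solution of $\log(1+4s)=8s/(1+4s)$. The exponents governing the delay are

$$p=\frac{\pi}{\arccos\big(-\frac{1-q}{2-q}\big)},\qquad \kappa=\begin{cases}1+p,&s<s_c,\\ (1+p)/2,&s=s_c,\\ 1/2,&s>s_c.\end{cases}$$

Two depths compete. One is the arrival time of the front, and the other is the time needed to amplify a common input correlation $\rho$:

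$$L_{\rm front}(n)=\frac{\log n}{v}+\frac{\kappa}{2\theta v}\log\log n,\qquad L_{\rm bulk}(\rho)=\frac{\log(1/\rho)}{\log(1+s)}.$$

We set $L_{\rm bulk}(0)=\infty$.

**Theorem 3.1.** *Let $\beta=\xi=0$ and $\mathbf G^0=(1-\rho)\mathbf I+\rho\mathbf 1\mathbf 1^\top$, with $0\le\rho\le1$. Put $L_*=\min\{L_{\rm front}(n),L_{\rm bulk}(\rho)\}$. For every $\varepsilon>0$ there is $K=K(s,\varepsilon)$ such that, for all $n\ge K$ and all $\rho$,*

$$t_n^L\le\varepsilon\quad\text{if }L\le L_*-K,\qquad\qquad t_n^L\ge1-\varepsilon\quad\text{if }L\ge L_*+K .$$

The proof is in Appendix C.

**Remark.** The front moves at speed $v$ in logarithmic position. For $s\ge s_c$ we have $v=\log(1+4s)$, where $4$ is the constant in Hardy's inequality. For $s<s_c$ the minimizer is interior, and the leading contribution comes from the first few tokens.

The exponent $p$ comes from RMSNorm. A Gram entry is a sum over *pairs* of attention paths, and normalization suppresses a pair when either path enters the collapsed prefix. The pair therefore behaves like a correlated random walk confined to a quadrant, whose survival probability over $N$ steps is of order $N^{-p/2}$.

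The theorem also holds at finite width. For $d\ge n^{C(s)}$ and depths up to $2L_{\rm front}(n)$, its conclusions hold with probability tending to one (Appendix C.4).

**Comparison with the Closure.** Theorem 3.2 of Wang et al. (2026) gives an attention increment of at most

$$s\,\frac{(1-t)(n-H_n)(nt+1)}{n(n-1)}\le s\Big(t+\frac1n\Big),$$

where $H_n$ is the harmonic number. Their SwiGLU increment is nonpositive. Iterating these one-step formulas therefore gives

$$t^L_{\rm closure}\le(\rho+2/n)(1+s)^L.\tag{2}$$

Since $v>\log(1+s)$, orthogonal inputs collapse earlier than (2) allows, for every $s$. As $s\to0$, the ratio $v/\log(1+s)$ tends to $27/8$.

At $s=1/9$, we have $L_{\rm front}\approx3.0\log n+10.6\log\log n$, while (2) requires about $9.5\log n$ layers. For $\rho=n^{-a}$, the bulk time scale is correct exactly when $a\le\log(1+s)/v$. This threshold is about $0.316$ at $s=1/9$.

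### 3.2 Onset of Similarity in the Full Block

The next theorem bounds the effect of random scores by rescaling the amount of attention. Put $s_+=se^{4\beta^2}$, $s_-=se^{-\beta^2}$, and

$$v_-=\inf_{0<\vartheta<1}\frac{\log(\lambda\Lambda_{s_-}(\vartheta))}{2\vartheta}.$$

**Theorem 3.2.** *The recursion (1) has the following properties.*

*(i) **Before Onset.** If $\mathbf G^0=\mathbf I$, then $\mathbb E\,t_n^L\le n^{-2\vartheta}\Lambda_{s_+}(\vartheta)^L$ for every $\vartheta\in(0,1/2]$.*

*(ii) **After Onset.** Suppose $\lambda(1+s_-)>1$. For every $\delta>0$ there are $\alpha,C>0$, independent of $n$, $L$ and $\mathbf G^0$, such that*

$$\mathbb P(t_n^L\le\varepsilon)\le C\varepsilon^\alpha\qquad\text{for all }\varepsilon>0\text{ and }L\ge(1+\delta)\frac{\log n}{v_-}.$$

**Corollary 3.3.** *Take the standard initialization and $\mathbf G^0=\mathbf I$, and let $n\to\infty$. Then $t_n^L\to0$ in probability for $L\le2\log n$, and $t_n^L$ is bounded away from zero in probability for $L\ge4\log n$. The iterated closure tends to zero for all $L\le9\log n$.*

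The proofs are in Appendix D.

## 4 Limitations

The results concern initialization, with width large relative to context length. For the full block, we bracket the depth at which similarity becomes of order one. We do not determine its exact leading constant or show that similarity is then close to one. The additive constant in Theorem 3.1 is not computed, and at practical lengths the $\log\log n$ term is comparable to the leading term. We therefore make no numerical prediction for a particular 48-layer model, and we report no experiments.

## 5 Conclusion

In a causal Post-Norm stack, similarity grows both by amplifying a shared input component and by spreading from early positions to later ones. The equal-correlation closure has the rate of the first process. On weakly correlated long inputs, the second is faster and determines the depth of collapse.

# Appendix

Appendix B develops the common tools. Appendices C and D prove the two theorems, and Appendix E proves a supporting random-walk estimate. Constants $c,C>0$ may change between lines. They never depend on positions, layers or the input.

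## A Related Works

**Rank Collapse.** The closest work is Wang et al. (2026), from which we take the block, the prefix-averaging surrogate and the SwiGLU moment. Giorlandino & Goldt (2025) observe numerically that a scalar theory fits causal models accurately only at late positions. Gao et al. (2026) obtain a logarithmic alignment time for unmasked attention with an equiangular closure. Wu et al. (2024) and Karagodin et al. (2024) prove collapse results for a fixed number of causally masked tokens. Our results describe the joint growth of depth and context length.

**Prefix Averaging.** Li et al. (2026) compute long-context similarity under repeated prefix averaging at fixed depth. Chowdhury (2026) and Herasimchyk et al. (2026) study position bias through linear products of residual attention matrices. Duerinckx et al. (2026) derive a mean-field limit and its first correlation correction for a causal particle model. Here we follow small correlations until they saturate, where the feedback from normalization determines the delay.

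**Traveling Fronts.** Logarithmic delays go back to Bramson (1983). The change at $s_c$ is analogous to the freezing transition of Derrida & Spohn (1988). We borrow the idea of replacing a nonlinearity by a moving absorbing barrier (Hamel et al., 2013; Graham, 2020). Penington (2018) and Bouin et al. (2020) treat fronts without a comparison principle. Mallein & Miłoś (2019) obtain parameter-dependent delays in random environments. The quadrant exponent is due to Denisov & Wachtel (2015) in the form used here. Our path decompositions follow standard ballot arguments, as in Aïdékon (2013).

## B Path Representation and Transport

Nonnegativity of the entries and $1\le K^l_{ii}\le1+s$ give

$$\frac1i\le t_i^l\le1,\qquad t_i^l\ge\Big(\frac ai\Big)^2t_a^l\quad(a\le i),\qquad t_i^{l+1}\ge\frac{\lambda}{1+s}\,t_i^l.\tag{3}$$

### B.1 The Pair Chain

The *pair chain* $(I_k,J_k)$ stays in place with probability $1/(1+s)$. Otherwise both coordinates jump, independently, to uniform points of $\{1,\dots,I_k\}$ and $\{1,\dots,J_k\}$. We write $\mathbb E$ for the start $(n,n)$ and $\mathbb E'$ for a uniform start in $\{1,\dots,n\}^2$.

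Its logarithmic counterpart is the planar walk $U_k$ with $U_0=(\log n)\mathbf 1$ and steps $-\chi\,(E,E')$. Here $\chi\sim\mathrm{Bernoulli}(s/(1+s))$ and $E,E'\sim\mathrm{Exp}(1)$ are independent.

**Lemma B.1.** *There is a coupling and a variable $\Xi$, independent of $U$, such that for all $k$*

$$|\log I_k-(U^1_k)^+|\le\Xi,\qquad|\log J_k-(U^2_k)^+|\le\Xi .$$

*For the two starts, respectively, $\mathbb Ee^{2\Xi}\le C$ and $\mathbb E'\Xi\le C$.*

*Proof.* Place $n-1$ independent uniform points in $[0,n]$. Let $\mathcal N(z)$ be one plus the number of points below $z$, and set $I_k=\mathcal N(e^{U_k^1})$. Given the past, the $I_k-1$ points below the current level are independent and uniform. A jump chooses one more uniform point, whose rank is uniform on $\{1,\dots,I_k\}$. Use an independent point set for $J_k$.

For $1\le z\le n$, the mean of $\mathcal N(z)$ lies in $[z,2z]$. For large $y$, Chernoff's bound gives $\mathbb P(\mathcal N(z)>yz)\le e^{-cyz}$. It also gives $\mathbb P(\mathcal N(z)<z/y)\le e^{-cz}$, and this event is empty unless $z>y$. Summing over dyadic $z$ and $z=n$, and using monotonicity, shows that

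$$\exp\Big(\sup_{x\le\log n}|\log\mathcal N(e^x)-x^+|\Big)$$

has an exponential tail, uniformly in $n$. Take $\Xi$ to be the larger of the two suprema. A uniform start is one preliminary jump, which adds at most $E+E'$ to $\Xi$. ∎

For $\vartheta\in(0,1)$, let $\mathbb P_\vartheta$ be the law under which the jump probability is $q_s(\vartheta)=1-1/\Lambda_s(\vartheta)$ and $E,E'$ have rate $1-\vartheta$. Comparing one-step densities gives, for any nonnegative function $\Phi$ of the first $N$ steps of $U$,

$$(1+s)^N\,\mathbb E\,\Phi=\Lambda_s(\vartheta)^N n^{-2\vartheta}\,\mathbb E_\vartheta\big[e^{\vartheta(U_N^1+U_N^2)}\Phi\big].\tag{4}$$

The function $\log\Lambda_s$ is strictly convex, being a log-Laplace transform. Its derivative is $2q_s(\vartheta)/(1-\vartheta)$.

### B.2 Softmax Moments

**Lemma B.2.** *Conditionally on $\mathcal F_l$, for $a\le i$, $b\le j$ and $k\ge1$,*

$$\mathbb E[P^l_{ia}P^l_{jb}]\le\frac{e^{4\beta^2}}{ij},\qquad \mathbb E\log(iP^l_{ia})\ge-\frac{\beta^2}2,\qquad \mathbb E\,e^{k|\log(iP^l_{ia})|}\le C_k .$$

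*Proof.* Let $\bar\Omega_i=i^{-1}\sum_{b\le i}\Omega_{ib}$. Jensen's inequality gives $iP_{ia}\le e^{\Omega_{ia}-\bar\Omega_i}$. The exponent is a centered Gaussian of variance at most $2\beta^2$, because $\mathbf G^l\ge0$. This proves the first bound and controls positive moments of $iP_{ia}$.

Next, $\mathbb E\log(iP_{ia})=-\mathbb E\log(i^{-1}\sum_{b\le i}e^{\Omega_{ib}})\ge-\beta^2/2$. Negative moments are controlled by $(iP_{ia})^{-k}\le i^{-1}\sum_{b\le i}e^{k(\Omega_{ib}-\Omega_{ia})}$. ∎

### B.3 Transport of Similarity

The next lemma shows that similarity in a short prefix reaches a longer prefix with a gain.

**Lemma B.3.** *Suppose $\lambda(1+s_-)>1$ and $s_-/(1+s_-)<w<v_-$. There are $h\in\mathbb N$ and $\varepsilon_1>0$ with the following property. Put $R=e^{wh}$. For every $l\ge0$ and $i\ge R$, there is a random variable $\Gamma$ such that*

$$t_i^{l+h}\ge\min\{\varepsilon_1,\ e^\Gamma t^l_{\lfloor i/R\rfloor}\},\qquad \mathbb E[\Gamma\mid\mathcal F_l]\ge1,\qquad\mathbb E[e^{|\Gamma|}\mid\mathcal F_l]\le C .$$

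*If $\beta=0$, one may take $\Gamma=1$.*

The interval for $w$ is nonempty, because $\log(\lambda\Lambda_{s_-})$ lies above its tangent at zero.

*Proof.* Put $a=\lfloor i/R\rfloor$, so that $R\le i/a\le2R$. Expand (1) over $h$ layers using $\phi(x)\ge\lambda x$. This bounds $t_i^{l+h}$ from below by a sum over pair paths with the following weights:

- The start $(I_0,J_0)\in\{1,\dots,i\}^2$ has weight $i^{-2}$.
- Step $k$ uses layer $r=l+h-1-k$ and has weight $\lambda(K^r_{I_kI_k}K^r_{J_kJ_k})^{-1/2}$.
- A jump has the additional weight $sP^r_{I_kI_{k+1}}P^r_{J_kJ_{k+1}}$.
- The endpoint has weight $G^l_{I_hJ_h}$.

Keep the paths with $I_{h-1},J_{h-1}\ge a$ whose last step is a jump into $\{1,\dots,a\}^2$. Define reference weights by replacing $s,\mathbf P^r,K^r_{bb}$ with $s_-,\mathbf C,1$. Their sum is $\Sigma\,t_a^l$, where

$$\Sigma=\lambda^hs_-(1+s_-)^{h-1}\,\mathbb E'\Big[\frac{a^2}{I_{h-1}J_{h-1}};\ I_{h-1},J_{h-1}\ge a\Big].$$

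Here the chain has parameter $s_-$ and $n=i$.

Choose $\vartheta\in(0,1)$ with $q_{s_-}(\vartheta)/(1-\vartheta)=w$. Under $\mathbb P_\vartheta$, the mean of $U_{h-1}-(\log a)\mathbf 1$ is bounded. By the central limit theorem, this vector lies in $[\sqrt h,2\sqrt h]^2$ with probability at least $c$, for large $h$ and uniformly in $i$. If also $\Xi\le\sqrt h$, then $I_{h-1},J_{h-1}\in[a,ae^{3\sqrt h}]$. Thus (4) gives

$$\Sigma\ge c\,(\lambda\Lambda_{s_-}(\vartheta))^hR^{-2\vartheta}e^{-6\sqrt h}\ge c\,e^{2\vartheta(v_--w)h-6\sqrt h}.$$

Fix $h$ so large that $\Sigma\ge e^2$.

Let $Q$ be the normalized reference weights, which are $\mathcal F_l$-measurable. Put

$$\varepsilon'=4R^2\big((1+s)/\lambda\big)^h\varepsilon_1,\qquad \ell^r_b=1_{\{t_b^r\le\varepsilon'\}}\log K^r_{bb},$$

and define

$$\Gamma=2+\mathbb E_Q\Big[\sum_{\text{jumps }k}\big(\beta^2+\log(I_kP^r_{I_kI_{k+1}})+\log(J_kP^r_{J_kJ_{k+1}})\big)-\frac12\sum_{k<h}(\ell^r_{I_k}+\ell^r_{J_k})\Big].$$

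Suppose $t_i^{l+h}\le\varepsilon_1$. Then (3) gives $t_b^r\le\varepsilon'$ for $a\le b\le i$ and $l\le r<l+h$. The bracket is therefore the logarithm of the ratio of the true path weight to its reference weight. Jensen's inequality gives $t_i^{l+h}\ge e^\Gamma t_a^l$.

Lemma B.2 gives $\mathbb E[\ell_b^r\mid\mathcal F_r]\le s_+\varepsilon'$. Hence $\mathbb E[\Gamma\mid\mathcal F_l]\ge2-hs_+\varepsilon'\ge1$ for small $\varepsilon_1$. The exponential moment follows from the same lemma and the inequalities of Jensen and Hölder. If $\beta=0$, then $\Gamma$ is deterministic and so is at least one. ∎

## C Collapse Depth: Details and Proofs

Throughout this section $\beta=\xi=0$. We locate the front and then show that similarity tends to one behind it.

### C.1 The Barrier Estimate

The derivative of $\log\Lambda_s(\vartheta)/(2\vartheta)$ has the sign of $2\vartheta q_s(\vartheta)/(1-\vartheta)-\log\Lambda_s(\vartheta)$. This expression is increasing and is negative at zero. At $1/2$ it equals $8s/(1+4s)-\log(1+4s)$. Consequently, $\theta<1/2$ exactly when $s<s_c$, and

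$$v=\frac q{1-\theta}\quad(s\le s_c),\qquad v>\frac q{1-\theta}\quad(s>s_c).\tag{5}$$

The candidate front is

$$f(l)=vl-\gamma\log(1+l/l_0),\qquad\gamma=\frac\kappa{2\theta},\qquad l_0=1+\frac{2\gamma}v .$$

It satisfies $f(0)=0$, $v/2\le f'\le v$, and $f(L_{\rm front}(n))=\log n+O(1)$. Write $y(n,l)=\log n-f(l)$ for the distance ahead of it.

For a horizon $N$, define

$$S_k=U_k-U_0+vk\mathbf 1,\qquad\zeta_k=\gamma\log\frac{l_0+N}{l_0+N-k},\qquad Z_k=S_k-\zeta_k\mathbf 1 .$$

With $y=y(n,N)$, we have

$$U_k=(f(N-k)+y)\mathbf 1+Z_k,\qquad\Lambda_s(\theta)^Nn^{-2\theta}=(1+N/l_0)^\kappa e^{-2\theta y}.\tag{6}$$

Finally, put $g(z)=\exp\big(\theta(z^1+z^2)-\max\{z^1,z^2,0\}\big)$.

**Proposition C.1.** *(i) For $b\ge1$, $0\le y\le b$ and $N\ge0$,*

$$\mathbb E_\theta\big[g(y\mathbf 1+Z_N)^{1/2};\ Z_k\ge-b\ \ \forall k\le N\big]\le Cb^7(1+N)^{-\kappa}.$$

*(ii) For every $K>0$ there are $b_0,c>0$ such that, for all $N\ge0$,*

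$$\mathbb E_\theta\big[g(Z_N);\ Z_k\ge K\log(1+\min\{k,N-k\})-b_0\ \ \forall k\le N\big]\ge c(1+N)^{-\kappa}.$$

The proof is in Appendix E.

### C.2 Locating the Front

Fix $h,R,\varepsilon_1$ from Lemma B.3, and set $\varepsilon_0=\min\{\varepsilon_1,1/R,e^{-vh}\}$. For a sufficiently large $A\ge1$, we prove by induction on $l\le L_{\rm bulk}$ that

$$t_i^l\ge\varepsilon_0\quad\text{whenever }y(i,l)\le-A.\tag{7}$$

This is vacuous for $l=0$. The constants in Steps 1–3 do not depend on $A$.

Put $a_i^l=(1+st_i^l)^{-1/2}$. The recursion becomes $\mathbf G^{l+1}=\mathcal L_l\mathbf G^l$, where

$$(\mathcal L_l\mathbf M)_{ij}=a_i^la_j^l\,(\mathbf M+s\mathbf C\mathbf M\mathbf C^\top)_{ij}.$$

With the actual factors $a_i^l$ held fixed, these maps are linear and preserve entrywise order. Each is $(1+s)a_i^la_j^l$ times one step of the pair chain.

**Step 1: Upper bound ahead of the front.** Suppose (7) holds through layer $L$. We claim that, for every $n$,

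$$t_n^L\le\rho(1+s)^L+e^{-\theta(y(n,L)-B)},\qquad B=\theta^{-1}\log(CA^7)>0.\tag{8}$$

We may assume $y(n,L)\ge0$. Since $\mathbf G^0\le\mathbf I+\rho\mathbf 1\mathbf 1^\top$, we propagate these two matrices separately. The second contributes at most $\rho(1+s)^L$.

Write the image of $\mathbf I$ as $\mathbf D^l+\mathbf F^l$, where $\mathbf D^l\le\mathbf I$ is the diagonal contribution of paths with no jump. The identity $(\mathbf C\mathbf C^\top)_{ij}=1/\max(i,j)$ gives

$$\mathbf F^0=0,\qquad F^{l+1}_{ij}\le(\mathcal L_l\mathbf F^l)_{ij}+\frac s{\max(i,j)}.$$

Also $F_{nn}^{L+1}\ge\frac s{1+s}\big(\mathbf C(\mathbf D^L+\mathbf F^L)\mathbf C^\top\big)_{nn}$. Iterating, we obtain

$$t_n^L\le\rho(1+s)^L+\sum_{N=0}^L(1+s)^{N+1}\,\mathbb E\Big[\frac{\prod_{k<N}a^{L-k}_{I_k}a^{L-k}_{J_k}}{\max(I_N,J_N)}\Big].\tag{9}$$

Fix $N$ and put $y=y(n,N)\ge0$. The greatest distance that the pair travels behind the front is

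$$\Delta=\max_{k\le N}\big(f(N-k)-A-\log\min(I_k,J_k)\big)^+ .$$

Suppose $\Delta>0$ is attained at $k$. Then $\Delta<v(N-k)$. The chain is nonincreasing and $f'\le v$, so (7) applies to one of its coordinates at every step in $[k,k+\Delta/v]$. The product in (9) is therefore at most $(1+s\varepsilon_0)^{-\Delta/(2v)}$.

Put $\nu=(U_N^1)^-+(U_N^2)^-$, $H=y+A+\Xi$, and $M=-\min_{k\le N}\min(Z_k^1,Z_k^2)$. Lemma B.1, (6) and monotonicity of $U$ give $M\le H+\Delta+\nu$. Since $\theta\le1/2$, we also have $g(U_N)\le e^{-\theta\nu}$. Hence

$$g(U_N)\prod_{k<N}a^{L-k}_{I_k}a^{L-k}_{J_k}\le g(U_N)^{1/2}e^{-c(M-H)^+}.$$

Condition on $\Xi$ and apply Proposition C.1(i) with $b=H+1,H+2,\dots$. The $\mathbb P_\theta$-expectation of the right side is at most $CH^7(1+N)^{-\kappa}$. By (4) and (6), term $N$ of (9) is at most

$$Ce^{-2\theta y}\,\mathbb E[e^\Xi(y+A+\Xi)^7]\le CA^7e^{-\theta y}.$$

Since $y(n,N)\ge y(n,L)+v(L-N)/2$, summing over $N$ proves (8).

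**Step 2: Lower bound ahead of the front.** Suppose (8) holds through layer $N\le L_{\rm bulk}$. We claim that

$$t_n^{N+1}\ge ce^{-y}\qquad\text{if }y=y(n,N)\ge B.\tag{10}$$

Since $\mathbf G^0\ge\mathbf I$, we have $G^1_{ij}\ge\frac s{1+s}/\max(i,j)$. Therefore

$$t_n^{N+1}\ge c(1+s)^N\,\mathbb E'\Big[\frac{\prod_{k<N}a^{N-k}_{I_k}a^{N-k}_{J_k}}{\max(I_N,J_N)}\Big].$$

Restrict to the event in Proposition C.1(ii), with $K=2/\theta$. Restrict also to the independent event $\{\Xi\le C\}$, of probability at least $1/2$. By (6) and (8),

$$t^{N-k}_{I_k}+t^{N-k}_{J_k}\le2\rho(1+s)^{N-k}+C(1+\min\{k,N-k\})^{-2}.$$

The sum over $k$ is bounded, so the product is at least $c$. Now use (4), (6) and $g(y\mathbf 1+z)\ge e^{(2\theta-1)y}g(z)$. Proposition C.1(ii) gives (10).

**Step 3: Closing the induction.** Suppose (7) holds below layer $L\le L_{\rm bulk}$, and let $y(i,L)\le-A$. Starting from $(i,L)$, repeat the move

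$$(i,l)\mapsto(\lfloor i/R\rfloor,\ l-h)$$

as long as $i\ge R$, $l>h$ and $y(i,l)<B$. Each move changes $y$ by at most a constant $C_1$. Let $(i',l')$ be the final pair, so that $l'\ge1$ and $y(i',l')\le B+C_1$.

If $y(i',l')\le0$, then $i'<R$ or $i'\le e^{vh}$. In this case (3) gives $t_{i'}^{l'}\ge\varepsilon_0$.

Otherwise, at least $A/C_1$ moves were made, and $t_{i'}^{l'}\ge ce^{-B}$. This follows from (10) when $y(i',l')\ge B$, and from $t_{i'}^{l'}\ge1/i'$ in the remaining cases.

Applying Lemma B.3 along the reversed moves gives

$$t_i^L\ge\min\{\varepsilon_0,\ ce^{A/C_1-B}\}.$$

Since $B=O(\log A)$, the right side equals $\varepsilon_0$ for large $A$. Fix such an $A$. This proves (7) and (8) for all layers up to $L_{\rm bulk}$.

**Step 4: Layers beyond $L_{\rm bulk}$.** Let $\rho>0$ and $L=\lfloor L_{\rm bulk}\rfloor$. If $y(n,L)\le0$, then (3) and (7) give $t_n^L\ge c$. If $y(n,L)>0$, use $\mathbf G^0\ge\rho\mathbf 1\mathbf 1^\top$ and Jensen's inequality to obtain

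$$t_n^L\ge\rho(1+s)^L\exp\Big(-s\sum_{k<L}\mathbb E'\,t_{I_k}^{L-1-k}\Big).\tag{11}$$

Comparison with an integral gives

$$\frac1i\sum_{j\le i}j^{-\vartheta}\le\frac{i^{-\vartheta}}{1-\vartheta}\qquad(0<\vartheta<1).\tag{12}$$

Thus $\mathbb E'I_k^{-\theta}\le2n^{-\theta}\mu^k$, where $\mu=1+\frac{s\theta}{(1+s)(1-\theta)}$. By (5) and $q>s/(1+s)$, we have $\mu<e^{\theta v}$. Also $f(L-k)\le f(L)-vk+\gamma\log(1+k)$. Together with (8), these facts bound the sum in (11) by a constant.

Hence $\inf_nt_n^L\ge c$. Lemma B.3 and (3) extend this, with a smaller constant, to all later layers.

We have now proved that, for $n\ge3$ and some $c_0>0$,

$$t_n^L\le Ce^{-c(L_*-L)}\quad(L\le L_*),\qquad\qquad t_n^L\ge c_0\quad(L\ge L_*+C).\tag{13}$$

### C.3 Proof of Theorem 3.1

The first assertion follows from (13). To improve $c_0$ to $1-\varepsilon$, we use a contraction property of curves with nonnegative correlations.

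**Lemma C.2.** *Let $\omega>0$, and let $\psi$ be an $\omega$-Lipschitz map from $\mathbb R$ to the unit sphere of a Hilbert space. Suppose $\langle\psi(x),\psi(x')\rangle\ge0$ for all $x,x'$. Put $\bar\psi(x)=\int_0^\infty e^{-u}\psi(x-u)\,du$. Then*

$$\|\bar\psi'\|^2\le\omega^2\|\bar\psi\|^2-\eta,\qquad\eta=\min(1,\omega^2)\,\omega e^{-\pi/(2\omega)}.$$

*Proof.* Fix $x$, and let $\alpha(u)\in[0,\pi/2]$ be the angle between $\psi(x-u)$ and $\psi(x)$. This function is $\omega$-Lipschitz and vanishes at zero. Therefore

$$b:=\langle\psi,\bar\psi\rangle\ge\int_0^{\pi/(2\omega)}e^{-u}\cos(\omega u)\,du=\frac{1+\omega e^{-\pi/(2\omega)}}{1+\omega^2}=:b_\omega .$$

Likewise $\|\bar\psi\|^2\ge b_\omega$, because the absolute difference of two independent $\mathrm{Exp}(1)$ variables is $\mathrm{Exp}(1)$. Integration by parts gives

$$\|\bar\psi-b\psi\|\le\int_0^\infty e^{-u}\sin\alpha\,du=\int_0^\infty e^{-u}\alpha'\cos\alpha\,du\le\omega b .$$

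Since $\bar\psi'=\psi-\bar\psi$, we have

$$\omega^2\|\bar\psi\|^2-\|\bar\psi'\|^2=(\omega^2-1)\|\bar\psi\|^2+2b-1 .$$

If $\omega\ge1$, this is at least $(1+\omega^2)b_\omega-1=\eta$. If $\omega<1$, use $\|\bar\psi\|^2\le(1+\omega^2)b^2$ to bound it below by

$$\omega^4b^2-(1-b)^2=\big((1+\omega^2)b-1\big)\big(\omega^2b+1-b\big)\ge\eta.\qquad∎$$

*Proof of Theorem 3.1.* Take any sequence $(n_r,\rho_r,l_r)$ with $n_r\to\infty$ and $l_r-L_*(n_r,\rho_r)\to\infty$. It suffices to show that $t_{n_r}^{l_r}\to1$ along a subsequence.

Represent $\mathbf G^l$ by unit vectors $x_i^l$ with prefix means $\bar x_i^l$. The recursion reads

$$x_i^{l+1}=\frac{x_i^l\oplus\sqrt s\,\bar x_i^l}{\sqrt{1+st_i^l}} .$$

Nonzero vectors satisfy $\big\|z/\|z\|-z'/\|z'\|\big\|^2\le\|z-z'\|^2/(\|z\|\|z'\|)$. Also $\|\bar x_i^l-\bar x_j^l\|\le2|\log(j/i)|$. Whenever $t_i^l,t_j^l\ge c_0$, it follows that

$$\|x_i^{l+1}-x_j^{l+1}\|^2\le\frac{\|x_i^l-x_j^l\|^2+4s\log^2(j/i)}{1+sc_0}.$$

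After $k$ such layers, the squared distance is at most

$$2(1+sc_0)^{-k}+4c_0^{-1}\log^2(j/i).\tag{14}$$

For each $k\in\mathbb Z$, consider the kernels

$$(x,x')\mapsto G^{l_r+k}_{\lceil n_re^x\rceil,\lceil n_re^{x'}\rceil}.$$

Choose a subsequence along which they converge for all $k$ and all rational $x,x'$. Multiplying $n_r$ by a fixed factor changes $L_*$ by a bounded amount. Thus (13) and (14) extend the convergence to all real $x,x'$. They also show that each limit is the Gram kernel of a $2c_0^{-1/2}$-Lipschitz unit curve $\psi_k$ with nonnegative inner products.

By dominated convergence, prefix averaging becomes $\psi\mapsto\bar\psi$. Hence, up to isometry,

$$\psi_{k+1}=\frac{\psi_k\oplus\sqrt s\,\bar\psi_k}{\sqrt{1+s\|\bar\psi_k\|^2}}.$$

Let $\omega=\sup_{k\in\mathbb Z}\mathrm{Lip}(\psi_k)$. If $\omega>0$, Lemma C.2 gives, almost everywhere and for every $k$,

$$\|\psi_{k+1}'\|^2\le\frac{\omega^2+s\|\bar\psi_k'\|^2}{1+s\|\bar\psi_k\|^2}\le\omega^2-\frac{s\eta}{1+s}.$$

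This contradicts the definition of $\omega$. So $\psi_0$ is constant, and $t_{n_r}^{l_r}\to\|\bar\psi_0(0)\|^2=1$. ∎

### C.4 Finite Width

Consider the width-$d$ attention stack with input Gram matrix $\mathbf G^0$. Given $\mathbf X^l$, the columns of $\mathbf C\mathbf X^l\mathbf W$ are independent Gaussian vectors whose entries have variance at most $s$. By Gaussian and Bernstein tail bounds, each entry of the Gram matrix before normalization is within $d^{-1/3}$ of its conditional mean, except with probability $Ce^{-cd^{1/3}}$.

The recursion is Lipschitz in the maximum-entry norm, with a constant depending only on $s$. The error through depth $L$ is therefore at most $C^Ld^{-1/3}$, except with probability $Cn^2Le^{-cd^{1/3}}$. Both tend to zero when $L\le2L_{\rm front}(n)$ and $d$ exceeds a sufficiently large power of $n$.

## D The Full Block: Details and Proofs

### D.1 Proof of Theorem 3.2

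(i) Put $\mathbf T^l=\mathbf C(\mathbb E\mathbf G^l)\mathbf C^\top$. Since $\mathbf G^{l+1}\le\mathbf K^l$, Lemma B.2 gives $\mathbf T^{l+1}\le\mathbf T^l+s_+\mathbf C\mathbf T^l\mathbf C^\top$. Initially, $T^0_{ij}=1/\max(i,j)\le(ij)^{-\vartheta}$. Induction using (12) gives $T^l_{ij}\le\Lambda_{s_+}(\vartheta)^l(ij)^{-\vartheta}$.

(ii) Apply Lemma B.3 with $w\ge v_-/(1+\delta)$. For small $\alpha>0$, its moment bounds give

$$\mathbb E[e^{-\alpha\Gamma}\mid\mathcal F_l]\le1-\alpha+C\alpha^2\le1-\alpha/2.$$

Therefore

$$\mathbb E(t_i^{l+h})^{-\alpha}\le\varepsilon_1^{-\alpha}+(1-\alpha/2)\,\mathbb E(t^l_{\lfloor i/R\rfloor})^{-\alpha}.$$

Iterate backward from $(n,L)$ until the position is below $R$, where similarity is at least $1/R$. This uses at most $(\log n)/w\le L$ layers. Hence $\mathbb E(t_n^L)^{-\alpha}\le2\varepsilon_1^{-\alpha}/\alpha+R^\alpha$, and Markov's inequality finishes the proof. ∎

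### D.2 Proof of Corollary 3.3

We have $\log\Lambda_{s_+}(1/3)=\log(1+e^{4/9}/4)<0.33$. For $L\le2\log n$, part (i) gives $\mathbb Et_n^L\le n^{0.66-2/3}\to0$.

For $u\sim\mathcal N(0,1/3)$, symmetry gives

$$m(1)=\tfrac14\mathbb E[u^2(1+\tanh^2(u/2))]\le\tfrac14\mathbb E[u^2+u^4/4]=\tfrac5{48}.$$

Thus $\lambda\ge432/437$ and $\lambda(1+s_-)>1$. At $\vartheta=1/3$, the convex function $\log(\lambda\Lambda_{s_-})$ has value at least $0.190$ and slope in $[0.548,0.549]$. It therefore lies above $0.548\,\vartheta$, so $v_-\ge0.274>1/4$. Part (ii) then applies for $L\ge4\log n$.

The last claim follows from (2) and $9\log(10/9)<1$. ∎

## E Supporting Proof of Proposition C.1

All probabilities are under $\mathbb P_\theta$. By (5), $S$ is centered for $s\le s_c$. For $s>s_c$, both coordinates have the same positive drift.

### E.1 Published Inputs

The steps of $S$ have exponential moments and a nonzero absolutely continuous part. Their coordinates have correlation $(1-q)/(2-q)\in(0,1/2)$, so $p<2$. In the centered case, let $W$ denote either $S$ or $-S$. We use three results.

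- **Quadrant survival** (Denisov & Wachtel, 2015, Theorems 1 and 3 and Example 2). We have $\mathbb P(W_k>-1\ \forall k\le N)\sim cN^{-p/2}$. Conditioned on this event, $W_N/\sqrt N$ converges to a law with positive density on the open quadrant. Their condition for $c>0$ holds because both walks can move arbitrarily far into the quadrant.
- **Local limit theorem** (Stone, 1965). Consider a centered nonlattice walk in $\mathbb R^j$ with finite nondegenerate covariance. Its probability of lying in $x+[0,1]^j$ at time $N$ is $N^{-j/2}(\varphi(x/\sqrt N)+o(1))$, uniformly in $x$, where $\varphi$ is the limiting Gaussian density. This applies to $S$ when $s\le s_c$, and to $S^1-S^2$ for all $s$.
- **Ballot bound** (Kozlov, 1976). A centered real walk with finite positive variance stays above $-b$ for $N$ steps with probability at most $C(1+b)N^{-1/2}$.

### E.2 Estimates for the Centered Walk

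**Lemma E.1.** *Let $s\le s_c$, $b\ge1$ and $K>0$. Fix a sufficiently large $M$. Constants may depend on $K$ and $M$.*

*(a) $\mathbb P(W_k\ge-b\ \forall k\le N)\le Cb^pN^{-p/2}$.*

*(b) Let $1\le j\le N$. The probability that $W\ge-b$ on $[0,4N]$, while some coordinate is at most $j^{1/8}$ at a time in $[j,2j]$, is at most $Cb^5j^{-1/8}N^{-p/2}$.*

*(c) $\mathbb P(W_k\ge-b-K\log(1+k)\ \forall k\le N)\le Cb^5N^{-p/2}$.*

*(d) There is $b_0$ such that, for large $N$,*

$$\mathbb P\big(W_k\ge K\log(1+k)-b_0\ \forall k\le N,\ \ W_N/\sqrt N\in(M,M+1)^2\big)\ge cN^{-p/2}.$$

*(e) For large $N$ and every unit square $Q$ within the ball of radius $3\sqrt N$ about zero,*

$$\mathbb P\big(S_N\in Q,\ \max_{k\le N}|S_k|\le M\sqrt N/2\big)\ge c/N.$$

*Proof.* (a) We may assume that $b$ is large. Put $j=\lceil b^2\rceil$. The events $\{W>-1\text{ on }[0,j]\}$ and $\{W_j\ge b\}$ are monotone, in the same direction, in the independent variables $\chi,E,E'$. By Harris's inequality and the central limit theorem, their intersection has probability at least $cj^{-p/2}$. The Markov property now gives

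$$cj^{-p/2}\,\mathbb P(W\ge-b\text{ on }[0,N])\le\mathbb P(W>-1\text{ on }[0,j+N])\le CN^{-p/2}.$$

(b) Apply (a) to the first $j$ steps. At the first time in $[j,2j]$ when a coordinate is at most $j^{1/8}$, apply the ballot bound to its next $j$ steps. The required event through time $3j$ thus has probability at most $Cb^{p+1}j^{-p/2-3/8}$.

By (a), the remaining survival probability is at most $C(b+|W_{3j}|)^pN^{-p/2}$. The paths with $|W_{3j}|\le j^{5/8}$ therefore contribute at most $Cb^{2p+1}j^{(p-3)/8}N^{-p/2}$. The other paths contribute at most $Cb^pj^{-1}N^{-p/2}$, since $\mathbb E|W_{3j}|^r\le C_rj^{r/2}$ for every $r$. Now use $p<2$.

(c) It suffices to treat the horizon $16N$. Consider the smallest coordinate value on $[0,4N]$. If it occurs at time zero, use (a). Otherwise it is negative and occurs in $[j,2j]$ for some dyadic $j\le4N$.

If $j\le N$, apply (b) with $b+K\log(1+2j)$ in place of $b$. If $j>N$, apply (b) on $[0,16N]$ with $b+K\log(1+16j)$ in place of $b$. The result follows because the sum of $(b+K\log(1+16j))^5j^{-1/8}$ over dyadic $j$ is at most $Cb^5$.

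(d) By quadrant survival, the walk stays above $-1$ through time $N$ and ends in the stated square with probability at least $cN^{-p/2}$. For large $M$, Kolmogorov's inequality shows that it then survives until $4N$ with probability at least $1/2$.

Remove the events in (b), with $b=1$, for all dyadic $j\in[j_0,N]$. For a large dyadic $j_0$, this removes at most half the probability, and $j^{1/8}\ge K\log(1+2j)$ for $j\ge j_0$. Take $b_0=1+K\log(1+j_0)$.

(e) The local limit theorem gives $\mathbb P(S_N\in Q)\ge c/N$, with $c$ independent of $M$. If such a path violates the maximum bound, then its first half or its reversed second half moves at least $(M/2-3)\sqrt N$. This has probability at most $C/M^2$. Given that half, the other half lands in the required square with probability at most $C/N$. Take $M$ large. ∎

### E.3 Proof of the Upper Bound

Since $g\le1$, we may assume that $N$ is large. Put $N_1=\lfloor N/3\rfloor$.

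*Case $s<s_c$.* Here $\theta<1/2$, so $g(z)^{1/2}\le e^{-c|z|}$. Suppose that $Z\ge-b$ throughout and that $Z_N\in z+[0,1]^2$, where $z\in\mathbb Z^2$. The first $N_1$ steps satisfy $S_k\ge-b$. The reversed last $N_1$ steps form a copy of $-S$ and satisfy

$$S_{N-k}-S_N\ge-b-|z|-1-\gamma\log(1+k).$$

Given these two pieces, the middle increment must lie in a prescribed unit square. Parts (a) and (c) of Lemma E.1 and the local limit theorem bound the probability by $Cb^p(b+|z|)^5N^{-p-1}$. Multiplying by $Ce^{-c|z+y\mathbf 1|}$ and summing over $z$ gives $Cb^7N^{-p-1}$.

*Case $s\ge s_c$.* Here $g(z)^{1/2}\le e^{-|z^1-z^2|/4}$. Given the first $N_1$ steps, the local limit theorem for $S^1-S^2$ bounds the expectation by $CN^{-1/2}$. When $s=s_c$, part (a) contributes the additional factor $Cb^pN^{-p/2}$. ∎

### E.4 Proof of the Lower Bound

Bounded $N$ is covered by the path with no jumps, after increasing $b_0$. Let $N$ be large and put $N_1=\lfloor N/3\rfloor$. Note that $\zeta_k\le\gamma$ for $k\le N/2$, and $\zeta_N=O(\log N)$.

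*Case $s<s_c$.* Impose Lemma E.1(d) on the first $N_1$ steps and on the reversed last $N_1$ steps. This has probability at least $cN^{-p}$.

The condition $Z_N\in[0,1]^2$ prescribes a unit square for the middle increment. That square is within $\sqrt{2N_1}+O(\log N)$ of zero, so (e) applies. With conditional probability at least $c/N$, the increment lands there and $Z_k\ge c\sqrt N$ throughout the middle piece.

On the last piece, $Z_{N-k}\ge S_{N-k}-S_N$. Thus the barrier condition holds throughout, with $b_0+\gamma$ in place of $b_0$, and $g(Z_N)\ge c$. The expectation is at least $cN^{-p-1}$.

*Case $s=s_c$.* Impose (d) only on the first $N_1$ steps. For the remaining increment, at least $c\sqrt N$ disjoint unit squares satisfy the hypothesis of (e) and give $|Z_N^1-Z_N^2|\le1$. On the corresponding events, $Z_k\ge c\sqrt N$ for $k\ge N_1$, and $g(Z_N)\ge e^{-1/2}$. The expectation is at least $cN^{-(p+1)/2}$.

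*Case $s>s_c$.* The event $|S_N^1-S_N^2|\le1$ has probability at least $cN^{-1/2}$. Because the drift is positive, the strong law shows that the probability of violating the barrier before time $N/2$ tends to zero as $b_0\to\infty$, uniformly in $N$. Given the first half, the endpoint event has probability at most $CN^{-1/2}$. For large $b_0$, early violations therefore remove at most half its probability.

By Chernoff's bound, $Z_k\ge K\log(1+N)$ for all $k\in[N/2,N]$, except with exponentially small probability. On the remaining event, the barrier condition holds and $g(Z_N)\ge e^{-1/2}$. The expectation is at least $cN^{-1/2}$. ∎
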